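# Bias-adjusted Matching without Weights: Randomization Inference with a Fixed Number of Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbens and Porter reduce the bias of nearest neighbor estimators by attaching real weights to a fixed number of neighbors. Such weights can be applied to outcomes, but they do not describe a way of reassigning treatments. We ask whether the weights can be taken to be plus or minus one, so that the adjustment corrects the assignment mechanism itself. Suppose that binary treatments are independent given covariates in the $K$-dimensional unit cube, with log odds of Hölder smoothness $s$. We link matched blocks into clusters of fixed size that share one random draw. For every configuration of the covariates and any $\alpha<1/K$, the result is within $O(N^{1/2-s\alpha})$ in total variation of a randomized experiment on any prescribed fraction, below one, of the sample. No tuning constant depends on the sample size, although our bound on the cluster size is very large. For i.i.d. covariates with a bounded density the exponent is optimal. A method that reassigns a constant fraction of the treatments can have vanishing error if and only if $s>K/2$. With independent coins for matched pairs it needs $s>K^2/4$, even if the propensity score is estimated. In the partial linear model with a binary regressor and i.i.d. errors, our randomization tests come arbitrarily close to the Gaussian efficiency bound when $s>K/2$.

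**JEL Classification:** C12, C14, C21.

**Keywords:** *Matching, Randomization Inference, Partially Linear Model, Propensity Score, Nearest Neighbor Estimation*

## 1 Introduction

Matching serves two purposes. It estimates an unknown regression function, and it arranges observational data so that they can be analyzed as an experiment. Both uses suffer because, with $K$ continuous covariates, neighbors are typically $N^{-1/K}$ apart (Abadie and Imbens, 2006). For the first use there is a remedy. Imbens and Porter (2005) give a fixed number of neighbors bounded weights that reproduce polynomials of order $P$. This lowers the bias to order $N^{-(P+1)\alpha}$ for any $\alpha<1/K$. Holzmann and Meister (2026) obtain root-$N$ rates from least squares fits on a fixed number of neighbors. These remedies do not help with the second use, because one cannot reassign a fraction of a unit's treatment. Weights equal to $\pm1$ would be different. They describe two groups of units whose treatments can be exchanged.

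To state the problem, let the treatments $W_1,\ldots,W_N\in\{0,1\}$ be independent given the covariates $Z_1,\ldots,Z_N\in[0,1)^K$, with

$$e_i=\Pr(W_i=1\mid Z)=\frac{\exp g(Z_i)}{1+\exp g(Z_i)}. \tag{1.1}$$

The function $g$ is unknown and has smoothness $s$. A *scheme* computes from $(Z,W)$, possibly with auxiliary randomization, some information $\mathcal D$ that includes $Z$. It then draws a new assignment $W^*$ from a distribution that depends only on $\mathcal D$. In pair matching, $\mathcal D$ lists the pairs and the treatments of the unmatched units, and $W^*$ comes from one coin toss per pair. The *error* of a scheme is the total variation distance

$$\mathrm{err}(g)=\mathrm{TV}\big((\mathcal D,W),(\mathcal D,W^*)\big). \tag{1.2}$$

It bounds the excess size of every randomization test based on the scheme, whatever the test statistic and the distribution of the outcomes.

Two approaches have been taken when no parametric model for $g$ is available. The first permutes treatments uniformly among close units. Kim, Neykov, Balakrishnan and Wasserman (2022) bound the size of such tests under Lipschitz-type conditions. Guo and Rothenhäusler (2023) show that paired randomization tests can fail after inexact matching. They and Jin (2026) give conditions under which particular tests remain valid. The second approach supplies or estimates the assignment probabilities, as in Candès, Fan, Janson and Lv (2018), Berrett, Wang, Barber and Samworth (2020), and Pimentel and Huang (2024). Its guarantees depend on the accuracy of those probabilities. For parametric $g$ one can instead condition on a sufficient statistic (Rosenbaum, 1984), or on an approximately sufficient one (Barber and Janson, 2022).

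In this paper we estimate nothing, and instead let several matched pairs share one coin. More generally, blocks of neighbors are linked into clusters of fixed size. For every configuration of the covariates, the scheme has error $O(N^{1/2-s\alpha})$, where $\alpha<1/K$ can be chosen freely (Theorem 3.2). For i.i.d. covariates with a bounded density, no scheme that reassigns a constant fraction of the treatments has error of smaller order than $\min\{1,N^{1/2-s/K}\}$ (Theorem 5.1). Thus $s>K/2$ is the exact threshold. Under the same conditions, a scheme with an independent coin for each pair requires $s>K^2/4$, however the pairs and the probabilities are chosen (Theorem 5.2). Sharing coins need cost almost nothing in first-order efficiency (Theorem 4.2).

The construction combines two old ideas. One is the extraction of fair bits from a biased coin by comparing tosses and recycling the failures (von Neumann, 1951; Hoeffding and Simons, 1970; Peres, 1992). The other is repeated differencing of nearly equal numbers (Karmarkar and Karp, 1982), which Turner, Meka and Rigollet (2020) extend to vectors with experimental design in mind. In our setting the bias varies from toss to toss, and the sign of each difference is chosen by nature. With pairs, the output is an approximate solution of a multivariate Prouhet–Tarry–Escott problem (see Borwein and Ingalls, 1994). The lower bounds use random bump priors, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), who find a related smoothness threshold for estimating functionals.

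## 2 The Matched Pair Case

This section explains the idea. Its orders of magnitude are informal and are not used later.

Suppose that exactly one of units 1 and 2 is treated. The log odds that it is unit 1 are $g(Z_1)-g(Z_2)$. Over many independent pairs, the error from using fair coins is governed by the square root of the sum of the squared log odds. For nearest neighbors this is of order $N^{1/2-1/K}$, however smooth $g$ may be. It fails to vanish already when $K=2$.

Now take a second such pair, units 3 and 4, that is nearby and has $Z_3-Z_4$ close to $Z_1-Z_2$. Disclose whether $W_1=W_3$, and nothing else. One binary choice remains for the four units. If $W_1\ne W_3$, the treated units are either $\{1,4\}$ or $\{2,3\}$, with log odds

$$g(Z_1)-g(Z_2)-g(Z_3)+g(Z_4). \tag{2.1}$$

The four points nearly form a parallelogram, so the linear part of $g$ nearly cancels. For $K=2$ and twice differentiable $g$, one can typically find a second pair within distance $N^{-1/4}$ whose displacement agrees with the first to order $N^{-3/4}$. Then (2.1) is of order $N^{-3/4}$, and the total error is of order $N^{-1/4}$.

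If instead $W_1=W_3$, the two log odds add. We do not discard these four units. They still carry one undisclosed coin, and we can link them to four other units with a similar imbalance. Each link is another chance, of about one half, to cancel. Repeated cancellations remove higher order terms, and after a fixed number of rounds most clusters have had enough of them.

The order of disclosure matters. Searching the observed treatments for balanced groups would make the selection informative about the assignment within the groups. Fixing the groups in advance avoids this, but a given large group rarely has the required treatment pattern. Choosing each link from what has already been disclosed solves both problems.

## 3 Nearest Neighbor Schemes with Uniformly Low Order Error

### 3.1 Definitions

In Sections 3 and 4 the covariates are arbitrary fixed points of $[0,1)^K$. We write $\|\cdot\|$ for the maximum norm, and measure diameters in that norm. As in Imbens and Porter (2005), $h_P(z)$ is the vector of the $M=\binom{K+P}{P}$ monomials of degree at most $P$.

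Let $\mathcal G(s,L)$ be the set of functions on $[0,1]^K$ with the following two properties. Their partial derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

**Assumption 3.1** (SMOOTHNESS)
*The treatments are independent and satisfy (1.1), with $g\in\mathcal G(s,L)$ and $0<s\le P+1$.*

Fix the order $P\ge0$, a block size $J=2^k\ge2$, a trimming fraction $\eta\in(0,1)$, and an exponent $\alpha\in(0,1/K)$. Put

$$\gamma=\frac{1/\alpha-K}{JM},\qquad Q=\left\lceil\frac{P+1}{\gamma}\right\rceil,\qquad R=4Q+\left\lceil6\ln\frac{4J}{\eta}\right\rceil,\qquad n=J2^R. \tag{3.1}$$

None of these depends on $N$, $s$ or $L$.

Let $G=\{0,1\}^k$, with addition modulo two. Its characters $\chi$ are the $J$ homomorphisms from $G$ to $\{-1,1\}$. For $J=2$ the only nontrivial one is $\chi(t)=(-1)^t$.

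*Blocks.* Order the units so that those in any dyadic subcube are consecutive, for example lexicographically by the nested dyadic cubes that contain them. Set aside the last $N-n\lfloor N/n\rfloor$ units and disclose their treatments. Cut the rest into consecutive blocks of $J$ units, and label the units of block $b$ as $(b,j)$, $j\in G$. Draw independent uniform shifts $T_b\in G$, keep them hidden, and disclose the masked patterns

$$V_{b,j}=W_{b,j+T_b}.$$

*Clusters.* A cluster $\mathcal C$ is a set of blocks with one hidden shift $T_{\mathcal C}$ such that

$$W_{b,j}=V_{b,j+T_{\mathcal C}}\qquad\text{for all } b\in\mathcal C,\ j\in G.$$

Initially each block is a cluster. To *link* $\mathcal C$ and $\mathcal C'$, disclose $d=T_{\mathcal C}+T_{\mathcal C'}$ and replace $V_{b,j}$ by $V_{b,j+d}$ for $b\in\mathcal C'$. The union is then a cluster with hidden shift $T_{\mathcal C}$.

*Imbalance.* For each character define

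$$m_\chi(\mathcal C)=\frac1J\sum_{t\in G}\chi(t)\sum_{b\in\mathcal C}\sum_{j\in G}V_{b,j+t}\,h_P(Z_{b,j}).$$

This vector is computable from what has been disclosed. Its norm is at most the number of units in $\mathcal C$. Under a link,

$$m_\chi(\mathcal C\cup\mathcal C')=m_\chi(\mathcal C)+\chi(d)\,m_\chi(\mathcal C'). \tag{3.2}$$

The *distance* between two clusters is the smallest $\rho\ge0$ such that $\mathrm{diam}(\mathcal C\cup\mathcal C')\le\rho$ and, for all $\chi\ne1$,

$$\|m_\chi(\mathcal C)-m_\chi(\mathcal C')\|\le\rho^{\gamma}\min\{\|m_\chi(\mathcal C)\|,\|m_\chi(\mathcal C')\|\}+\rho^{P+1}. \tag{3.3}$$

The *radius* of a cluster is

$$\mathrm{rad}(\mathcal C)=\max\Big\{\mathrm{diam}(\mathcal C),\ \max_{\chi\ne1}\|m_\chi(\mathcal C)\|^{1/(P+1)}\Big\}.$$

*The scheme.* Carry out $R$ rounds. In each round, first pair all current clusters greedily, closest pair first, and then link the pairs. This ends with $\lfloor N/n\rfloor$ clusters of $n$ units each. Retain the $\lfloor(1-\eta)N/n\rfloor$ clusters with the smallest radii, and disclose the shifts of the others. All ties are broken by a fixed ordering.

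Let $\mathcal D$ be everything that has been disclosed. To generate $W^*$, draw an independent uniform shift $T^*_{\mathcal C}$ for each retained cluster and put $W^*_{b,j}=V_{b,j+T^*_{\mathcal C}}$. All other units, at most $\eta N+n$ of them, keep their treatments.

Although the clusters depend on the treatments, the conditional distribution of the shifts is explicit. Let

$$\ell_{\mathcal C}(t)=\sum_{b\in\mathcal C}\sum_{j\in G}V_{b,j+t}\,g(Z_{b,j}).$$

**Lemma 3.1** (CONDITIONAL INDEPENDENCE)
*At every stage, given what has been disclosed, the hidden shifts are independent, and the probability that $T_{\mathcal C}=t$ is proportional to $\exp\ell_{\mathcal C}(t)$.*

**Proof:** See Appendix.

### 3.2 Feasibility

In this section, constants $C,c>0$ depend only on $K,P,J,\eta,\alpha,s$ and $L$. The next result says that the rounds produce enough well balanced clusters.

**Theorem 3.1** (UNIFORM BALANCE)
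*Suppose Assumption 3.1 holds. For all $N$ and all covariate values, with probability at least $1-C\exp(-cN)$, every retained cluster has radius at most $CN^{-\alpha}$.*

**Proof:** See Appendix.

For $J=2$ this answers the question about weights. In a retained cluster, consider the pairs that contain one treated unit and one control. Give the treated units weight $1$ and the controls weight $-1$. The weighted sum of $h_P(Z_i)$ equals $\pm2m_\chi(\mathcal C)$, which is of order $N^{-(P+1)\alpha}$. So is the Taylor remainder of any function with $P+1$ bounded derivatives. Weights $\pm1$ on a fixed number of units therefore attain the order of bias in Theorem 3.2 of Imbens and Porter (2005).

### 3.3 Bias Reduction

Balance turns into a bound on the distribution of the whole assignment vector.

**Lemma 3.2** (BIAS REDUCTION)
*Suppose Assumption 3.1 holds. The total variation distance between the conditional distributions of $W$ and $W^*$ given $\mathcal D$ is at most*

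$$C\Big(\sum_{\mathcal C\ \mathrm{retained}}\mathrm{rad}(\mathcal C)^{2s}\Big)^{1/2}.$$

**Proof:** See Appendix.

**Theorem 3.2** (UNIFORM APPROXIMATION BY AN EXPERIMENT)
*Suppose Assumption 3.1 holds. For all $N$ and all covariate values,*

$$\mathrm{err}(g)\le CN^{1/2-s\alpha}.$$

**Proof:** See Appendix.

If $s>K/2$, any $P\ge s-1$ and any $\alpha\in(1/(2s),1/K)$ make the error vanish. In particular, one can use Imbens and Porter's order $P=\lfloor K/2\rfloor$ when $g$ has $P+1$ bounded derivatives. Since the bound is uniform over covariate values, it also holds for random covariates with any distribution on the cube.

## 4 Randomization Inference in Robinson's Partial Linear Model

Suppose the treatment has a constant effect, so that $Y_i=Y_i(0)+\tau W_i$. For a statistic $F(w,y,\mathcal D)$, define the randomization $p$-value

$$p(\tau_0)=\Pr{}^{*}\big\{F(W^*,Y-\tau_0W,\mathcal D)\ge F(W,Y-\tau_0W,\mathcal D)\big\},$$

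where the probability is taken over $W^*$ alone.

**Theorem 4.1** (VALIDITY)
*Suppose Assumption 3.1 holds, and the vector $Y(0)$ is independent of $W$ and of the auxiliary randomization. For every statistic $F$ and every $a\in(0,1)$,*

$$\Pr(p(\tau)\le a)\le a+CN^{1/2-s\alpha}.$$

**Proof:** See Appendix.

The outcomes $Y_i(0)$ may be dependent or heavy tailed, and may vary arbitrarily with the covariates. Inverting the test gives a confidence set for $\tau$ with the corresponding coverage.

To assess power, consider Robinson's (1988) model with a binary regressor,

$$Y_i=\tau W_i+\mu(Z_i)+\varepsilon_i. \tag{4.1}$$

For a retained unit $i$ and an assignment $w$, let $\tilde w_i$ be $w_i$ minus the observed fraction treated in the block of $i$. For other units let $\tilde w_i=0$. Put

$$S=\sum_i\tilde W_i^2,\qquad \hat\tau=\frac1S\sum_i\tilde W_iY_i,\qquad F(w,y,\mathcal D)=\sum_i\tilde w_iy_i.$$

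Let $v=\exp(L)/(1+\exp L)^2$, which is a lower bound on $e_i(1-e_i)$.

**Theorem 4.2** (EFFICIENCY)
*Suppose Assumption 3.1 holds with $s\alpha>1/2$, and that $\eta<v$. In (4.1), let $\mu$ be continuous on $[0,1]^K$. Let the $\varepsilon_i$ be i.i.d., independent of $W$ and of the auxiliary randomization, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. Then, along any sequence of covariate configurations, (i):*

$$S\ge\Big(1-\frac1J-\frac{\eta}{4v}\Big)\sum_{i=1}^Ne_i(1-e_i)-o_p(N),$$

*(ii):*

$$\sqrt S\,(\hat\tau-\tau)/\sigma\xrightarrow{d}\mathcal N(0,1),$$

*and (iii), for any nonrandom sequence $\tau_0=\tau+O(N^{-1/2})$, with $\Phi$ the standard normal distribution function,*

$$p(\tau_0)=1-\Phi\big(\sqrt S\,(\hat\tau-\tau_0)/\sigma\big)+o_p(1).$$

**Proof:** See Appendix.

With normal errors the semiparametric variance bound for $\tau$ is $\sigma^2/\sum_ie_i(1-e_i)$ (Chamberlain, 1992). The relative efficiency is therefore at least $1-1/J-\eta/(4v)$, which is as close to one as desired. The number of blocks that share a draw does not enter this bound.

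## 5 Limits for General Schemes and for Independent Pairs

In this section the covariates are i.i.d. with a density bounded by $\bar f$ on $[0,1)^K$, and the distributions in (1.2) include their randomness.

The scheme that sets $W^*=W$ has no error and is useless. We therefore say that a scheme has *spread* $\zeta\in(0,1]$ if

$$\mathbb E\sum_i|W_i-W_i^*|\ge\zeta N\qquad\text{for every }g\in\mathcal G(s,L).$$

For our scheme the left side equals $2\mathbb ES$. By (A.3) below, it has spread $v/3$ for large $N$ whenever $\eta<v$.

**Theorem 5.1** (NECESSITY OF SMOOTHNESS)
*Let $s,L>0$. There is $c>0$, depending only on $K,s,L,\bar f$ and $\zeta$, such that every scheme with spread $\zeta$ satisfies*

$$\sup_{g\in\mathcal G(s,L)}\mathrm{err}(g)\ge c\min\{1,N^{1/2-s/K}\}.$$

**Proof:** See Appendix.

Together with Theorem 3.2, this shows that positive spread and uniformly vanishing error are compatible exactly when $s>K/2$. In that range, fixed cluster sizes come arbitrarily close to the best exponent available to any scheme.

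Next, call a scheme an *independent pair scheme* if it has the following form. The information $\mathcal D$ lists disjoint pairs, each with one treated unit, and the treatments of all other units. The assignment $W^*$ picks the treated member of each pair independently, with probabilities that may depend on $\mathcal D$, and leaves the other units unchanged. The pairs and the probabilities may be computed from the observed treatments in any way. This covers pair matching on an estimated propensity score, and covariate-adaptive coins within pairs.

**Theorem 5.2** (NECESSITY OF SHARED COINS)
*Let $s,L>0$. There is $c>0$, depending only on $K,s,L,\bar f$ and $\zeta$, such that every independent pair scheme with spread $\zeta$ satisfies*

$$\sup_{g\in\mathcal G(s,L)}\mathrm{err}(g)\ge c\min\Big\{1,\ N^{(K^2-4s)/(2K(2s+K))}\Big\}.$$

**Proof:** See Appendix.

For $K\ge3$ and $K/2<s\le K^2/4$, every independent pair scheme with a fixed positive spread has nonvanishing error. Our scheme with $J=2$ differs from such a scheme only in that bounded groups of pairs share a coin, and its error vanishes. With ten covariates, six bounded derivatives suffice for shared coins, while independent coins need smoothness above twenty-five.

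Both lower bounds concern the guarantee (1.2), which covers all statistics at once. They do not rule out the validity of a particular test under additional assumptions on the outcomes.

## 6 Conclusion

Bias adjustment with a fixed number of neighbors can be carried out with weights $\pm1$, and it then corrects the distribution of the treatments themselves. When the log odds have smoothness above $K/2$, an observational study can be analyzed as an experiment with clusters of bounded size, at an arbitrarily small cost in efficiency. For i.i.d. covariates with a bounded density, no scheme with positive spread achieves this at or below that threshold.

The result establishes what is possible, and we make no claim about performance in small samples. The cluster size in (3.1) grows exponentially with $JM$. We have not determined the smallest size that suffices, nor whether the bound in Theorem 5.2 is attained.

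## Appendix

**Proof of Lemma 3.1:**
The probability of $W=w$ is proportional to $\exp\sum_iw_ig(Z_i)$. The map from $(W,T)$ to $(V,T)$ is one to one, and $T$ is uniform and independent of $W$. Hence, given $V$, the probability of the shifts $(t_b)$ is proportional to $\prod_b\exp\ell_{\{b\}}(t_b)$. This proves the claim at the start.

Suppose it holds at some stage. The choice of the next link is a function of what has been disclosed, so it carries no further information. Disclosing $T_{\mathcal C}+T_{\mathcal C'}=d$ does not affect the other shifts. It leaves $T_{\mathcal C}$ with probabilities proportional to $\exp\{\ell_{\mathcal C}(t)+\ell_{\mathcal C'}(t+d)\}$. After the update of $V$, this is $\exp\ell_{\mathcal C\cup\mathcal C'}(t)$. The final selection is also a function of what has been disclosed. Disclosing the shifts of the clusters not retained leaves the distribution of the others unchanged. □

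Let $\rho_r=3^rN^{-\alpha}$ for $r=0,\ldots,R$. In the next two proofs we take $N$ large enough that $\rho_R\le1$.

**Lemma A.1** (THE NUMBER OF DISTANT PAIRS)
*In round $r$, the number of pairs formed at a distance exceeding $\rho_r$ is bounded by a nonrandom sequence that is $o(N)$ and does not depend on the covariates or the treatments.*

**Proof of Lemma A.1:**
Call a cluster entering round $r$ *wide* if its diameter exceeds $\rho_{r-1}$. For $r=1$, take the dyadic cubes with side in $(\rho_0/2,\rho_0]$. A wide block meets more than one of them. By the ordering of the units, there are at most $(2/\rho_0)^K=o(N)$ such blocks. For $r>1$, a wide cluster was formed at a distance exceeding $\rho_{r-1}$, so by induction there are $o(N)$ of them.

We sort the clusters that are not wide into classes, so that two clusters in one class are at distance at most $\rho=\rho_r$. First, record which cube of a grid with side $\rho_{r-1}$ contains the first unit of the cluster. If two clusters agree in this, their union has diameter at most $3\rho_{r-1}=\rho$. There are at most $C\rho^{-K}$ possibilities.

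Second, for each $\chi\ne1$, classify the vector $m=m_\chi(\mathcal C)$. One class consists of the vectors with $\|m\|\le\rho^{P+1}/2$. Since $\|m\|\le n$, the others lie in at most $C(1+\ln(1/\rho))$ shells of the form $2^i<\|m\|\le2^{i+1}$. Split each shell by a grid of side $\rho^\gamma2^i$ into at most $C\rho^{-\gamma M}$ classes. Two vectors in the same class satisfy (3.3).

By (3.1), $K+\gamma M(J-1)=1/\alpha-\gamma M$. The total number of classes is therefore at most

$$C\rho^{-K-\gamma M(J-1)}(1+\ln(1/\rho))^{J-1}\le CN^{1-\alpha\gamma M}(\ln N)^{J-1}=o(N).$$

When the greedy rule first takes a pair at a distance exceeding $\rho$, at most one cluster per class is still unpaired, apart from the wide clusters. So only $o(N)$ clusters remain. □

**Proof of Theorem 3.1:**
It suffices to consider large $N$, since $C$ can be increased. Call a link in round $r$ *regular* if its distance is at most $\rho_r$. Call a block regular through round $r$ if all links of the clusters containing it have been regular up to that round. By Lemma A.1, only $o(N)$ blocks fail to be regular through round $R$.

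*Step 1: each regular link cancels with probability at least one third.* The sum $\sum_jV_{b,j+t}$ does not depend on $t$. Subtracting a constant from $g$ therefore changes $\ell_{\mathcal C}$ only by a constant. It follows that

$$\max_t\ell_{\mathcal C}(t)-\min_t\ell_{\mathcal C}(t)\le C\,\mathrm{diam}(\mathcal C)^{\min(s,1)}.$$

For the two clusters in a regular link, the right side is at most $\ln(3/2)$ once $N$ is large. By Lemma 3.1, each value of $T_{\mathcal C}$ then has conditional probability at least $2/(3J)$, independently of $T_{\mathcal C'}$. A nontrivial character takes each sign on $J/2$ elements of $G$. Hence, given the past, $\chi(d)=-1$ with probability at least $1/3$, for each $\chi\ne1$.

*Step 2: most blocks see many cancellations.* Let $\nu_{b,\chi}(r)$ be the number of rounds up to $r$ in which the link involving block $b$ had $\chi(d)=-1$. Put

$$\Psi_r=\sum_{b\ \text{regular through } r}\ \sum_{\chi\ne1}2^{-\nu_{b,\chi}(r)},$$

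so that $\Psi_0\le N$. Condition on what has been disclosed before round $r$. This determines the pairs of that round and which of them are regular. By Step 1, the conditional mean of $\Psi_r$ is at most $(5/6)\Psi_{r-1}$. By Lemma 3.1, $\Psi_r$ is conditionally a sum of at most $N$ independent terms, one for each link, each in $[0,n]$.

Let $\beta=\eta/(24J2^Q)$. By Hoeffding's inequality, with probability at least $1-R\exp(-2\beta^2N/n^2)$, we have $\Psi_r\le(5/6)\Psi_{r-1}+\beta N$ in every round. Since $(5/6)^4<1/2$ and $(5/6)^6<\exp(-1)$, the choice of $R$ then gives

$$J2^Q\Psi_R\le J2^Q\big((5/6)^R+6\beta\big)N\le\eta N/2.$$

Call a block *good* if it is regular through round $R$ and $\nu_{b,\chi}(R)\ge Q$ for all $\chi\ne1$. A regular block that is not good contributes at least $2^{-Q}$ to $\Psi_R$. So on the above event at most $\eta N/2+o(N)$ units lie outside good blocks. For large $N$, at least $(1-\eta)N/n$ of the final clusters contain a good block.

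*Step 3: a cluster containing a good block has a small radius.* Let $b$ be good, fix $\chi\ne1$, and put $\rho=\rho_R$. Let $x_r$ be the norm of $m_\chi$ for the cluster containing $b$ after round $r$, so that $x_0\le J$. By (3.2) and (3.3),

$$x_r\le\begin{cases}\rho^\gamma x_{r-1}+\rho^{P+1}&\text{if }\chi(d)=-1,\\ 3x_{r-1}+\rho^{P+1}&\text{if }\chi(d)=1.\end{cases}$$

The first case occurs at least $Q$ times, and $\gamma Q\ge P+1$. Hence

$$x_R\le3^R\big(J\rho^{\gamma Q}+R\rho^{P+1}\big)\le C\rho^{P+1}.$$

The last link was regular, so the diameter of the final cluster is at most $\rho$. Its radius is therefore at most $CN^{-\alpha}$. Since the scheme retains the smallest radii, Step 2 completes the proof. □

**Proof of Lemma 3.2:**
We may assume that all retained radii are at most one, since otherwise the bound holds for any $C\ge1$.

Fix a retained cluster. Write the Taylor polynomial of $g$ of degree $\lceil s\rceil-1\le P$, around one of its units, as $\theta'h_P(z)$. Then $\|\theta\|\le C$, and the remainder is at most $C\,\mathrm{diam}(\mathcal C)^s$ at every unit of the cluster. Orthogonality of the characters gives

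$$\sum_{b\in\mathcal C}\sum_jV_{b,j+t}\,\theta'h_P(Z_{b,j})=\sum_\chi\chi(t)\,\theta'm_\chi(\mathcal C).$$

The term for $\chi=1$ does not depend on $t$. For the others, $\|m_\chi(\mathcal C)\|\le\mathrm{rad}(\mathcal C)^{P+1}\le\mathrm{rad}(\mathcal C)^s$. So the range $\omega_{\mathcal C}=\max_t\ell_{\mathcal C}(t)-\min_t\ell_{\mathcal C}(t)$ is at most $C\,\mathrm{rad}(\mathcal C)^s$.

By Lemma 3.1, the Kullback–Leibler divergence between the uniform distribution and the conditional distribution of $T_{\mathcal C}$ is

$$\ln\Big(\frac1J\sum_t\exp\ell_{\mathcal C}(t)\Big)-\frac1J\sum_t\ell_{\mathcal C}(t)\le\frac{\omega_{\mathcal C}^2}{8},$$

where the inequality is Hoeffding's lemma. The divergences add over the conditionally independent clusters. Pinsker's inequality then bounds the total variation distance between the distributions of the shifts by $\frac14(\sum\omega_{\mathcal C}^2)^{1/2}$. Given $\mathcal D$, the vectors $W$ and $W^*$ are the same function of their respective shifts. □

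**Proof of Theorem 3.2:**
The error is the expectation of the conditional distance in Lemma 3.2. There are at most $N$ clusters, so Theorem 3.1 gives

$$\mathrm{err}(g)\le CN^{1/2-s\alpha}+C\exp(-cN).$$

The second term is absorbed in the first. □

**Proof of Theorem 4.1:**
The vector $Y-\tau W=Y(0)$ is independent of $(\mathcal D,W,W^*)$. Adjoining it to both sides of (1.2) does not change the distance. If $W$ were a draw from the distribution of $W^*$ given $\mathcal D$, the event $p(\tau)\le a$ would have probability at most $a$. Its actual probability is therefore at most $a+\mathrm{err}(g)$. □

**Proof of Theorem 4.2:**
(i) The initial blocks depend only on the covariates. For block $b$, let $\bar W_b$ and $\bar e_b$ be the averages of the treatments and the propensity scores, and put $S_b=\sum_j(W_{b,j}-\bar W_b)^2$. The $S_b$ are independent and satisfy

$$0\le S_b\le J/4, \tag{A.1}$$

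$$\mathbb ES_b=\Big(1-\frac1J\Big)\sum_je_{b,j}(1-e_{b,j})+\sum_j(e_{b,j}-\bar e_b)^2. \tag{A.2}$$

At most $\eta N+n$ units are not retained, so $S\ge\sum_bS_b-(\eta N+n)/4$. In particular,

$$\mathbb ES\ge\Big(1-\frac1J\Big)\sum_ie_i(1-e_i)-\frac{\eta N}{4}-O(1). \tag{A.3}$$

Chebyshev's inequality for $\sum_bS_b$, together with $\sum_ie_i(1-e_i)\ge vN$, gives (i). Since $J\ge2$ and $\eta<v$, it follows that $S\ge vN/5$ with probability tending to one.

(ii) We have

$$S(\hat\tau-\tau)=\sum_i\tilde W_i\varepsilon_i+\sum_i\tilde W_i\mu(Z_i).$$

Given $(\mathcal D,W)$, the first sum has independent terms with coefficients bounded by one, and variance $\sigma^2S$. Lyapunov's theorem applies to it.

By Theorem 3.2, it suffices to bound the second sum with $W^*$ in place of $W$. Given $\mathcal D$, the clusters then contribute independent terms with mean zero. The $\tilde W_i^*$ sum to zero within each cluster, so each term is bounded by $n$ times the oscillation of $\mu$ over the cluster. By Theorem 3.1 and the uniform continuity of $\mu$, this bound is $o(1)$ uniformly over retained clusters, with probability tending to one. The second sum is therefore $o_p(\sqrt N)$.

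(iii) The observed statistic is $S(\hat\tau-\tau_0)$. Given the data and $\mathcal D$, the resampled statistic is a sum $\sum_{\mathcal C}F_{\mathcal C}(T^*_{\mathcal C})$ of independent terms with mean zero. Let $w(t)$ be the assignment in a cluster under shift $t$. As in (ii), with probability tending to one,

$$F_{\mathcal C}(t)=\sum_{i\in\mathcal C}\tilde w_i(t)\varepsilon_i+o(1)$$

uniformly in $\mathcal C$ and $t$, where the sum runs over the units of the cluster.

The quantity $\sum_{i\in\mathcal C}\tilde w_i(t)^2$ does not depend on $t$, and it sums to $S$ over the clusters. Given $\mathcal D$, the errors in different clusters are independent, with bounded fourth moments. Chebyshev's and Markov's inequalities give

$$\sum_{\mathcal C}\frac1J\sum_tF_{\mathcal C}(t)^2=\sigma^2S+o_p(N),\qquad \sum_{\mathcal C}\frac1J\sum_tF_{\mathcal C}(t)^4=O_p(N).$$

By Lyapunov's theorem, the conditional distribution function of the resampled statistic, divided by $\sigma\sqrt S$, converges to $\Phi$ uniformly, in probability. This proves (iii). □

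The lower bounds use two preliminary results. The first is an inequality of Kontorovich (2025), for which we include a short proof.

**Lemma A.2** (PRODUCT MEASURES)
*Let $\Pi$ and $\Pi'$ be finite products of probability measures. In factor $B$, let an event $E_B$ have probabilities $p_B$ and $p'_B$. With $a^2=\sum_B(p_B-p'_B)^2$,*

$$\mathrm{TV}(\Pi,\Pi')\ge\tfrac14\min\{1,a\}.$$

**Proof of Lemma A.2:**
Assume $a>0$. Put $t=\min\{1,1/a\}$, $u_B=t(p_B-p'_B)/a$, and $F=\sum_Bu_B1_{E_B}$. Under either measure $F$ has variance at most $1/4$, so the mean of $\exp(\mathrm iF)$ has modulus at least $7/8$.

For $|u|\le1$ and $p\in[0,1]$, the derivative in $p$ of $\arg(1-p+p\exp(\mathrm iu))$ is $\sin u/|1-p+p\exp(\mathrm iu)|^2$. This lies between $\sin u$ and $2\tan(u/2)$, and hence between $0.8u$ and $1.1u$. Summing over the factors, the arguments of the two means differ by between $0.8ta$ and $1.1ta$, where $ta=\min\{1,a\}$. The means are therefore at least $(7/8)\sin(0.8ta)\ge ta/2$ apart. They are also at most $2\,\mathrm{TV}(\Pi,\Pi')$ apart. □

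We next construct a prior. From here on, constants may depend on $K,s,L,\bar f$ and $\zeta$.

Choose a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^K$. Require it to equal one on a set, called the *core*, whose complement in the unit cube has volume at most $\zeta/(32\bar f)$. Put $\psi_l(u)=(1+u_l)\psi(u)$ for $l=1,\ldots,K$. Thus $0\le\psi_l\le2$, and $\psi_l\ge1$ on the core.

Divide $[0,1)^K$ into $q^K$ equal cells $B$. Let $N_B$ be the number of units in $B$, and let $U_i$ be the position of $Z_i$ within its cell, rescaled to the unit cube. Independently for each cell, draw $\theta_B=(l,\xi)$ uniformly from $\{1,\ldots,K\}\times\{-1,1\}$. On that cell let $g$ be the rescaled copy of $\epsilon\xi\psi_l$. Here $\epsilon=c_1q^{-s}$, and the constant $c_1\le1$ is small enough that every such $g$ lies in $\mathcal G(s,L)$.

The posterior $\Pi_w$ of $\theta$ given $Z$ and $W=w$ is a product over cells. It gives $\theta_B=(l,\xi)$ probability proportional to $\exp\{\xi X_{B,l}(w)-A_{B,l}\}$, where

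$$X_{B,l}(w)=\epsilon\sum_{Z_i\in B}\Big(w_i-\frac12\Big)\psi_l(U_i),\qquad A_{B,l}=\sum_{Z_i\in B}\ln\cosh\frac{\epsilon\psi_l(U_i)}2\in\Big[0,\frac{\epsilon^2N_B}2\Big].$$

Call $B$ *$\Gamma$-tame* for $w$ if $|X_{B,l}(w)|\le\Gamma$ and $A_{B,l}\le\Gamma$ for all $l$.

Given a scheme, let $\delta=\sup_g\mathrm{err}(g)$. Let $W^*$ and $W^{**}$ be two independent draws from the scheme given $\mathcal D$, and put

$$\Delta_B=\max_l|X_{B,l}(W^*)-X_{B,l}(W^{**})|.$$

Probabilities below include the prior.

**Lemma A.3** (STABILITY OF THE POSTERIOR)
*For each $\Gamma>0$ there is $c_\Gamma>0$, depending only on $\Gamma$ and $K$, such that*

$$\delta\ge c_\Gamma\,\mathbb E\min\Big\{1,\Big(\sum\nolimits_B'\Delta_B^2\Big)^{1/2}\Big\},$$

*where the sum runs over the cells that are $\Gamma$-tame for both $W^*$ and $W^{**}$. If the scheme has spread $\zeta$, then*

$$\mathbb E\sum_i|W_i^*-W_i^{**}|\ge(\zeta-\delta)N.$$

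**Proof of Lemma A.3:**
The distributions of $(\theta,\mathcal D,W)$ and $(\theta,\mathcal D,W^*)$ are within $\delta$ of each other. In the first, $\theta$ has conditional distribution $\Pi_W$ given the other two components, because the scheme does not use $\theta$. In the second, it has conditional distribution $\bar\Pi$, the posterior given $\mathcal D$ alone.

Form a third distribution by drawing $(\mathcal D,W^*)$ and then drawing $\theta$ from $\Pi_{W^*}$. It is within $\delta$ of the first, and hence within $2\delta$ of the second. This says that $\mathbb E\,\mathrm{TV}(\Pi_{W^*},\bar\Pi)\le2\delta$. The same holds for $W^{**}$, so

$$\mathbb E\,\mathrm{TV}(\Pi_{W^*},\Pi_{W^{**}})\le4\delta.$$

In a cell that is tame for both draws, all $2K$ probabilities under both posteriors are at least $\exp(-3\Gamma)/(2K)$. Moreover, $2X_{B,l}$ is the log ratio of the probabilities of $(l,1)$ and $(l,-1)$. So some value of $\theta_B$ has probabilities under the two posteriors that differ by at least $\Delta_B\exp(-3\Gamma)/(2K)$. Lemma A.2 gives the first claim.

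For the second, the distributions of $(\mathcal D,W,W^*)$ and $(\mathcal D,W^{**},W^*)$ are within $\delta$ of each other, and the number of disagreements lies in $[0,N]$. □

**Proof of Theorem 5.1:**
We may assume $\delta\le\zeta/2$. Take $q=\lceil(32\bar fN/\zeta)^{1/K}\rceil$.

Call a unit *isolated* if it is alone in its cell and $U_i$ lies in the core. A given unit fails to be isolated with probability at most $\bar fNq^{-K}+\zeta/32\le\zeta/16$. Let $H$ be the number of isolated units with $W_i^*\ne W_i^{**}$. By Lemma A.3, $\mathbb EH\ge\zeta N/4$. Since $H\le N$, it follows that $H\ge\zeta N/8$ with probability at least $\zeta/8$.

The cell of each of these $H$ units is $1$-tame for both draws and has $\Delta_B\ge\epsilon$. Lemma A.3 therefore gives $\delta\ge c\min\{1,\epsilon\sqrt N\}$. Finally, $\epsilon\ge cN^{-s/K}$. □

**Proof of Theorem 5.2:**
Again assume $\delta\le\zeta/2$. Take $q=\lceil N^{1/(2s+K)}\rceil$ and put $\bar n=Nq^{-K}$. Then

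$$q\le2N^{1/K},\qquad \bar n\ge2^{-K},\qquad \epsilon^2\bar n\le1.$$

Choose a constant $a\in(0,1/2]$ with $\bar f(2a)^K\le\zeta/32$. Call a unit *separated* if $U_i$ lies in the core and no other unit is within distance $aN^{-1/K}$ of it. A given unit fails to be separated with probability at most $\zeta/16$.

Call a pair *switched* if $W^*$ and $W^{**}$ differ on it. By Lemma A.3, the expected number of switched pairs is at least $\zeta N/4$. The pairs are disjoint, so the expected number of switched pairs with both members separated is at least $\zeta N/8$. Let $H_B$ be the number of these with a member in cell $B$.

Now let $B$ be a uniformly chosen cell, independent of everything else. Then $\mathbb EH_B\ge\zeta\bar n/8$ and $\mathbb EH_B^2\le\mathbb EN_B^2\le C\bar n^2$. By the Paley–Zygmund inequality,

$$\Pr(H_B\ge\zeta\bar n/16)\ge c_2>0.$$

Condition on $B$, on $\mathcal D$, and on the set of switched pairs. The two draws have the same product distribution, so the directions of the switches are independent fair signs. This holds whatever the probabilities of the coins. Thus $X_{B,l}(W^*)-X_{B,l}(W^{**})$ is a sum of independent signs, in which the pair $\{i,j\}$ has coefficient

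$$\epsilon\big(\psi_l(U_i)1\{Z_i\in B\}-\psi_l(U_j)1\{Z_j\in B\}\big).$$

Put $\kappa=\epsilon aqN^{-1/K}$, which is at most $\epsilon$. For each pair counted by $H_B$, some $l$ makes this coefficient at least $\kappa$ in absolute value. If both members are in $B$, this is because $\psi_l(u)=1+u_l$ on the core and the members are at least $aN^{-1/K}$ apart. If only one is in $B$, it is because $\psi_l\ge1$ on the core.

Hence for some $l$ the sum has conditional variance at least $H_B\kappa^2/K$. The fourth moment of a sum of independent signs is at most three times its squared variance. By the Paley–Zygmund inequality, its square exceeds half its variance with probability at least $1/12$. With $c_3=c_2/12$,

$$\Pr\Big(\Delta_B^2\ge\frac{\zeta\bar n\kappa^2}{32K}\Big)\ge c_3. \tag{A.4}$$

It remains to ensure tameness. Given $Z$ and $\theta$, the variance and the absolute value of the mean of $X_{B,l}(W)$ are both at most $\epsilon^2N_B$. So is $A_{B,l}$, and $\mathbb E\epsilon^2N_B\le\bar f$. By Markov's inequality there is a constant $\Gamma$ such that $B$ fails to be $\Gamma$-tame for $W$ with probability at most $c_3/8$. We may assume $\delta\le c_3/8$. Then $B$ fails to be tame for $W^*$ with probability at most $c_3/4$, and likewise for $W^{**}$.

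Consequently, the expected fraction of cells that are tame for both draws and satisfy the inequality in (A.4) is at least $c_3/2$. This fraction is at least $c_3/4$ with probability at least $c_3/4$. Lemma A.3 now gives

$$\delta\ge c\min\big\{1,\kappa\sqrt{q^K\bar n}\big\}\ge c\min\Big\{1,\ N^{\frac12-\frac1K-\frac{s-1}{2s+K}}\Big\}.$$

The exponent equals $(K^2-4s)/(2K(2s+K))$. □
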